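# Beyond Exchange Arguments: A Short Optimality Proof for Peer-Validated Ad Attribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Advertising platforms that report their own click times can win conversion credit by reporting late. An, Li, Qi, Yu and Zhang proposed the Peer-Validated Mechanism (PVM) to remove this incentive. Their main theorem says that PVM is the most accurate dominant strategy incentive compatible (DSIC) mechanism when click times are independent with a common density and total credit is limited to one in expectation. Their proof reduces to threshold rules and then equalizes the thresholds by repeated exchanges. We replace both stages with one pointwise inequality. Its expectation bounds the accuracy of every feasible DSIC mechanism, and PVM attains equality. This proves optimality and the exact accuracy formula together, for any number of platforms. The same argument identifies an optimal DSIC mechanism for independent click times with different densities.

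## 1 Introduction

An advertiser who buys traffic from several platforms must decide which of them to credit for each conversion. The usual choice is the platform with the last click. When platforms supply the timestamps themselves, however, this rule rewards delay.

An et al. [1] treat this as a mechanism design problem. Their Peer-Validated Mechanism credits a platform when its competitors' reports are all early, and they show that no feasible DSIC mechanism is more accurate for homogeneous platforms. The accuracy of PVM is a sum of two elementary probabilities, but their optimality proof passes through two optimization arguments. This suggests a question: *Can the same two probabilities be read directly as an upper bound for every truthful mechanism?*

**Main Contribution.** We show that they can. Suppose that the $n\ge2$ click times are independent with a common density. Fix a cutoff that each click precedes with probability $a$, and call the clicks after it *late*. Conversions with no late click contribute at most $a^n$ to accuracy. On every other conversion, correct credit is credit paid to a late click. A truthful mechanism cannot favor late clicks, so they receive at most a $1-a$ share of its unit expected budget. Accuracy is therefore at most $a^n+1-a$, and PVM attains this bound at its own cutoff.

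This argument, given in full in Section 3.1, proves both the optimality theorem and the accuracy formula of [1] (Theorems 5 and 6 there). It uses no result of that paper. Table 1 compares the proofs.

*Table 1: The two proofs for homogeneous platforms.*

| Task | An et al. [1] | This paper |
|---|---|---|
| Use truthfulness | Ratio bound for each profile of peer times | Comparison of two averages |
| Reduce to threshold rules | Transfer of credit between peer profiles | Not needed |
| Equalize thresholds | Iterated exchanges between platforms | Not needed |
| Evaluate PVM | Separate calculation | Equality case of the bound |

With one cutoff per platform, the argument also gives an optimal mechanism for independent, heterogeneous click times with densities (Theorem 2). We also note that PVM, as originally defined, can exceed its budget when a report arrives after the conversion. A small change repairs this without affecting any truthful outcome (Proposition 1).

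**Related Work.** The closest work is [1], which is the source of the model, the mechanism and the statement of our Theorem 1. We know of no other proof of that theorem. Two of our ingredients have counterparts there. The terms $a^n$ and $1-a$ occur in their evaluation of PVM, and the proof of their Lemma 1 compares credit before and after the latest peer click. We make this comparison at a fixed cutoff, so that it can be summed directly against the budget.

The comparison itself is an elementary case of Chebyshev's inequality for monotone functions [4]. Our pointwise inequality resembles the bound $\max_i X_i\le m+\sum_i(X_i-m)^+$ behind Samuel-Cahn's prophet inequality [5]. More broadly, Berman [2] studies the incentives created by last-touch attribution, and rules under which an agent's report cannot affect its own selection are the subject of impartial selection [3].

## 2 Model and Preliminaries

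This section recalls the model of [1].

### 2.1 Advertising Attribution Model

There are $n\ge2$ platforms, and the conversion occurs at time $0$. The click times $t_1,\dots,t_n$ are independent, and $t_i$ has a known CDF $F_i$ with a density on $(-\infty,0]$. Write $\boldsymbol F=(F_i)_{i\in[n]}$. The platforms are *homogeneous* if all $F_i$ equal a common $F$. The true last-click platform, $W=\arg\max_i t_i$, is almost surely unique. Platform $i$ chooses a delay $\tau_i\ge0$ and reports $r_i=t_i+\tau_i$.

### 2.2 Attribution Mechanism

A mechanism $\mathcal M$ consists of measurable credit functions $x_i(\boldsymbol r)$, which may depend on $\boldsymbol F$. It is *feasible* if

$$0\le x_i(\boldsymbol r)\le1\quad\text{for all } i,\boldsymbol r,\tag{1}$$

$$x_i(\boldsymbol r)=0\quad\text{whenever } r_i>0,\tag{2}$$

$$\sum_i\mathbb E[x_i(\boldsymbol t+\boldsymbol\tau)]\le1\quad\text{for all }\boldsymbol\tau\ge\boldsymbol0.\tag{3}$$

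**Definition 1 (DSIC).** A mechanism is DSIC if a delay never increases a platform's credit. That is, $x_i(s,\boldsymbol r_{-i})\ge x_i(s+\delta,\boldsymbol r_{-i})$ for all $i$, $s\le0$, $\delta>0$ and $\boldsymbol r_{-i}$.

The *accuracy* of a DSIC mechanism is the expected credit of the true last-click platform under truthful reports:

$$\mathrm{ACC}(\mathcal M;\boldsymbol F)=\mathbb E[x_W(\boldsymbol t)].$$

The advertiser maximizes accuracy over feasible DSIC mechanisms.

## 3 The Peer-Validated Mechanism

We first recall PVM for homogeneous platforms, then prove its optimality, and finally extend the argument to heterogeneous platforms.

**Definition 2 (Homogeneous PVM [1]).** For $1\le k\le n-1$, choose $\alpha_k$ with $F(\alpha_k)^k=1/n$, which is possible because $F$ is continuous. Call platform $j$ *eligible* if $r_j\le0$. Credit is assigned as follows.

- An ineligible platform receives $0$.
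- An eligible platform with no eligible peer receives $1/n$.
- An eligible platform with $k\ge1$ eligible peers receives $1$ if all $k$ of their reports are at most $\alpha_k$, and $0$ otherwise.

A platform's report affects its own credit only through eligibility, so PVM is DSIC. Put $\alpha=\alpha_{n-1}$ and $a=F(\alpha)=n^{-1/(n-1)}$. Truthful platforms are all eligible, so

$$x_i(\boldsymbol t)=\mathbb I\Big[\max_{j\ne i}t_j\le\alpha\Big],\qquad \mathbb E[x_i(\boldsymbol t)]=a^{n-1}=\frac1n.\tag{4}$$

Thus PVM satisfies (1) and (2), and it meets (3) with equality at $\boldsymbol\tau=\boldsymbol0$. For other delays, discarding ineligible peers can violate (3), as Appendix A.3 shows. The remedy is to count an ineligible peer as late. For $\boldsymbol\theta\in[-\infty,0]^n$, define the mechanism $\mathcal M_{\boldsymbol\theta}$ and its expected total credit under truthful reports by

$$x_i(\boldsymbol r)=\mathbb I[r_i\le0]\cdot\mathbb I\Big[\max_{j\ne i}r_j\le\theta_i\Big],\qquad B(\boldsymbol\theta)=\sum_i\prod_{j\ne i}F_j(\theta_i).$$

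**Proposition 1.** *If $B(\boldsymbol\theta)\le1$, then $\mathcal M_{\boldsymbol\theta}$ is feasible and DSIC. For homogeneous platforms, this applies to $\boldsymbol\theta=(\alpha,\dots,\alpha)$, and the resulting mechanism agrees with PVM on every truthful profile.*

The reason is that delays can only lower these credits (Appendix A.1). The analysis below uses only (4), so it covers both PVM as originally defined and this feasible version.

### 3.1 Optimality and Accuracy for Homogeneous Platforms

**Theorem 1** ([1, Theorems 5 and 6]). *For $n\ge2$ homogeneous platforms, every feasible DSIC mechanism $\mathcal M$ satisfies*

$$\mathrm{ACC}(\mathcal M;\boldsymbol F)\;\le\;\mathrm{ACC}(\mathcal M_{\mathrm{PVM}};\boldsymbol F)\;=\;1-\Big(1-\frac1n\Big)\Big(\frac1n\Big)^{\frac1{n-1}}.$$

*Proof.* Since $a^n=a/n$, the stated value equals $a^n+1-a$. Write $x_i$ for $x_i(\boldsymbol t)$.

**Step 1: Upper Bound.** We have

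$$x_W\;\le\;\mathbb I[t_W\le\alpha]+\sum_i x_i\,\mathbb I[t_i>\alpha].\tag{5}$$

Indeed, if $t_W\le\alpha$, the first term is $1\ge x_W$. Otherwise the sum contains $x_W$.

By independence and DSIC, the function $s\mapsto\mathbb E[x_i\mid t_i=s]=\mathbb E[x_i(s,\boldsymbol t_{-i})]$ is non-increasing. Its average over $s>\alpha$ is therefore at most its overall average, that is, $\mathbb E[x_i\mid t_i>\alpha]\le\mathbb E[x_i]$. Taking expectations in (5) and using (3) gives

$$\mathbb E[x_W]\;\le\;a^n+(1-a)\sum_i\mathbb E[x_i\mid t_i>\alpha]\;\le\;a^n+(1-a)\sum_i\mathbb E[x_i]\;\le\;a^n+1-a.\tag{6}$$

**Step 2: Equality for PVM.** Let $x_i$ be given by (4). If $t_W\le\alpha$, both sides of (5) equal $1$. If $t_W>\alpha$, every platform other than $W$ receives $0$, so both sides equal $x_W$. Moreover, $x_i$ is independent of $t_i$ and has mean $1/n$. Hence all three inequalities in (6) are equalities. ∎

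The upper bound uses (3) only at $\boldsymbol\tau=\boldsymbol0$, and it uses DSIC only through the monotonicity of $\mathbb E[x_i(s,\boldsymbol t_{-i})]$. It therefore also holds under the weaker requirement that a platform knowing its own $t_i$ cannot gain in expectation by delaying against truthful peers.

### 3.2 An Optimal Mechanism for Heterogeneous Platforms

For heterogeneous platforms, An et al. reduce the advertiser's problem to a program over threshold vectors [1, Section 4.1]. The argument above gives an optimal vector directly.

**Theorem 2.** *Let $n\ge2$ click times be independent with arbitrary densities on $(-\infty,0]$. There exists $\boldsymbol\theta\in[-\infty,0]^n$ such that*

$$F_1(\theta_1)=\dots=F_n(\theta_n)\qquad\text{and}\qquad B(\boldsymbol\theta)=1.$$

*For every such $\boldsymbol\theta$, the mechanism $\mathcal M_{\boldsymbol\theta}$ maximizes accuracy among feasible DSIC mechanisms.*

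The first condition makes every platform equally likely to be late, so this probability again factors out of the sum in (6). The second exhausts the budget. Appendix A.2 gives the proof. The theorem does not assert optimality of the heterogeneous PVM of [1], whose thresholds are chosen to match each platform's probability of being last.

## 4 Conclusion and Discussion

For homogeneous platforms, PVM is optimal because it meets two limits at once. It gives the last click full credit whenever all clicks are early. It also pays late clicks the largest share of the budget that truthfulness allows, and all of that share goes to the correct platform.

The exact value also restricts what can be guaranteed for arbitrary priors. At $n=16$ it is about $0.2207$, whereas $(19/27)^4\approx0.2452$. The lower bound $(19/27)^{\lceil\log_2n\rceil}$ stated in [1, Theorem 8] therefore cannot hold for all $n$ and all independent priors. That statement plays no role in the optimality theorem.

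Our proof relies on independent click times and on a budget imposed in expectation. It does not determine the optimum for correlated clicks or for a budget imposed on each conversion.

## A Missing Proofs in Section 3

### A.1 Proof of Proposition 1

Constraints (1) and (2) are immediate. Each $x_i$ is non-increasing in every report. This gives DSIC, and also

$$\sum_i\mathbb E[x_i(\boldsymbol t+\boldsymbol\tau)]\le\sum_i\mathbb E[x_i(\boldsymbol t)]=B(\boldsymbol\theta)\le1.$$

For homogeneous platforms, $B(\alpha,\dots,\alpha)=na^{n-1}=1$, and on truthful profiles the rule is (4). ∎

### A.2 Proof of Theorem 2

**Step 1: Optimality.** Suppose that $F_i(\theta_i)=q$ for all $i$ and that $B(\boldsymbol\theta)=1$. For any feasible DSIC mechanism, the reasoning for (5) gives

$$x_W\le\mathbb I[t_W\le\theta_W]+\sum_ix_i\,\mathbb I[t_i>\theta_i].\tag{7}$$

The same comparison of averages gives $\mathbb E\big[x_i\,\mathbb I[t_i>\theta_i]\big]\le(1-q)\,\mathbb E[x_i]$, where both sides vanish if $q=1$. By (3),

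$$\mathbb E[x_W]\le P(t_W\le\theta_W)+1-q.\tag{8}$$

Now consider $\mathcal M_{\boldsymbol\theta}$, which is feasible and DSIC by Proposition 1. If $i\ne W$ and $t_i>\theta_i$, then $t_W>\theta_i$, so $x_i=0$. Only the term $i=W$ can therefore contribute to the sum in (7). Both sides of (7) equal $1$ if $t_W\le\theta_W$, and both equal $x_W$ otherwise. Moreover, each $x_i$ is independent of $t_i$, and $\sum_i\mathbb E[x_i]=B(\boldsymbol\theta)=1$. Hence $\mathcal M_{\boldsymbol\theta}$ attains equality in (8).

**Step 2: Existence.** Set $F_i(-\infty)=0$, so that each $F_i$ is continuous on the compact interval $[-\infty,0]$. For $q\in[0,1]$, the set

$$K_q=\{\boldsymbol\theta: F_i(\theta_i)=q\text{ for all }i\}$$

is a nonempty product of intervals, and hence is connected. The union $K=\bigcup_qK_q=\{\boldsymbol\theta:F_1(\theta_1)=\dots=F_n(\theta_n)\}$ is compact, and $B$ is continuous on it.

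Let $Q_-$ and $Q_+$ be the images of $K\cap\{B\le1\}$ and $K\cap\{B\ge1\}$ under $\boldsymbol\theta\mapsto F_1(\theta_1)$. These sets are closed and cover $[0,1]$. Both are nonempty, because $B(-\infty,\dots,-\infty)=0$ and $B(0,\dots,0)=n$. Since $[0,1]$ is connected, they share a point $q$. On the connected set $K_q$, the function $B$ takes a value at most $1$ and a value at least $1$, so it takes the value $1$. ∎

### A.3 The Budget of PVM under Delayed Reports

This example shows that the original PVM can violate (3), contrary to the feasibility claim accompanying [1, Proposition 2]. Take $n=3$ and a common density equal to $1/18$ on $[-13,-1]$ and $1/3$ on $(-1,0]$. Then $a=1/\sqrt3$, $\alpha=-13+18a$ and $F(\alpha-1)=a-1/18$. Apply Definition 2 with $\boldsymbol\tau=(0,0,1)$.

Platform 3 is eligible with probability $2/3$, so its expected credit is $\frac23\cdot\frac13=\frac29$. Platform 1 is credited on two disjoint events:

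- $t_2\le\alpha$ and $t_3+1\le\alpha$, which has probability $a(a-\frac1{18})$;
- $t_3+1>0$ and $t_2\le\alpha_1$, which has probability $\frac13\cdot\frac13$.

Its expected credit is thus $\frac49-\frac a{18}$, and the same holds for platform 2. The total is $(10-a)/9>1$. Proposition 1 removes this excess while preserving the accuracy in Theorem 1.
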